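# No weighted area under the ROC curve overfits more than the AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

For every class of score functions and every distribution, the largest area by which an empirical ROC curve exceeds its true curve equals the largest overestimate of the AUC, up to an additive term of the optimal order $n^{-1/2}$. No multiplicative constant is lost, and no assumption on margins or complexity is needed. Every uniform bound for the AUC therefore holds simultaneously for all weight functions with values in $[0,1]$. Also, the training curve of a regularized AUC maximizer lies above its true curve except for an area of order $n^{-1/2}$, however rich the class is. For overlapping class distributions the uniform error is characterized by the rank-transformed scores. The proofs rest on a new contraction inequality for empirical processes, which avoids symmetrization and allows a different contraction for each function.

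## 1 Introduction

Score functions are judged by their ROC curves, but they are trained on a single number. This is the area under the curve (AUC), or a weighted area which emphasizes certain false positive rates. Maurer and Pontil [15] asked how well weighted areas can be estimated uniformly over a class $\mathcal H$ of score functions. They gave a bound in terms of Gaussian complexity, for Lipschitz weights and a Lipschitz surrogate of the Heaviside function, and suggested that general weights may be much harder to handle than the constant one.

There is a natural reason to expect this. The error of the AUC is the *signed* area between the empirical curve $\widehat{roc}_h$ and the true curve $roc_h$. Regions of overestimation and underestimation cancel in it, whereas a weight function can keep the former and discard the latter.

We show that this cancellation plays no role at the supremum. If $n$ is the number of examples with the rarer label, then with high probability

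$$\sup_{h\in\mathcal H}\int_0^1\big(\widehat{roc}_h-roc_h\big)_+\;=\;\sup_{h\in\mathcal H}\int_0^1\big(\widehat{roc}_h-roc_h\big)\;+\;O(n^{-1/2}),\tag{1}$$

and the remainder depends neither on $\mathcal H$ nor on the distribution. The left side is the worst overestimate of any weighted area with weight in $[0,1]$. The right side involves only the AUC. Theorem 2 proves (1) in a stronger form, with an arbitrary penalty inside both suprema. This yields a one-sided guarantee on the whole ROC curve of a learned score, without any complexity term (Corollary 4). Theorem 5 then determines the size of the suprema in (1) without a surrogate loss.

The tool behind these results is Theorem 8. It states that applying nondecreasing contractions to the members of a bounded function class, a different one to each member, increases the expected supremum of the empirical process by at most $O(n^{-1/2})$.

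### 1.1 Related work

Uniform bounds for the AUC are given in [1] and [7]. Partial areas are treated in [11] for surrogate losses, and in [16] in terms of the VC dimension of the thresholded scores. Two-sample rank processes are studied in [6]. The bounds of [15] rest on the nonlinear symmetrization inequality of [14]. All these works bound the error by a measure of complexity, whereas (1) compares two errors directly.

The classical contraction inequality [12] concerns Rademacher averages and maps which do not depend on the function. A supremum over all Lipschitz maps was bounded by Golowich, Rakhlin and Shamir [9], and their bound was improved by Chu and Raginsky [5]. Related uniform bounds on Wasserstein distances appear in [3] and [2]. These are the closest precursors of Theorem 8, and they offer a route to a two-sided comparison such as (4) below, with larger constants. They lose at least a constant factor on the complexity of the class, so they give neither (1) nor Corollary 4.

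Our proof uses the interpolation formula for infinitely divisible vectors [10]. The idea of dominating increments by an auxiliary independent process is familiar from [13] and [14]. Lemma 7 is an analogue of the Diaconis–Graham comparison of Kendall's and Spearman's distances [8].

### 1.2 Notation

We write $x_+=\max\{x,0\}$ and $\mu g=\int g\,d\mu$. Integrals without a stated measure are Lebesgue integrals over $[0,1]$, and $\|\cdot\|_p$ is the corresponding norm. A hat on a probability measure denotes the empirical measure of an iid sample. The Heaviside function $H$ is normalized by $H(0)=1/2$. A *monotone contraction* is a nondecreasing 1-Lipschitz function. Functions are measurable and classes are countable.

With independent uniform signs $\sigma_i$ and $X_i\sim\mu$, the Rademacher average is $R_n(\mathcal H,\mu)=\mathbb E\sup_h\frac1n\sum_{i\le n}\sigma_ih(X_i)$.

For a law $\nu$ on $\mathbb R$, $q_\nu$ is its quantile function, and $\nu\preceq\nu'$ means $q_\nu\le q_{\nu'}$. The law $\nu\vee\nu'$ has the minimum of the two distribution functions as its distribution function, and $\nu\wedge\nu'$ has the maximum. Thus $\nu\vee\nu'$ gives every upper half-line the larger of its two masses, and $\nu\wedge\nu'$ does the same for lower half-lines.

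## 2 Weighted areas under the ROC curve

Fix a nondecreasing $\ell:\mathbb R\to[0,1]$. For laws $\nu_0,\nu_1$ of negative and positive scores define

$$roc[\nu_0,\nu_1](u)=\int\ell\big(t-q_{\nu_0}(1-u)\big)\,d\nu_1(t),\qquad 0<u<1.\tag{2}$$

For $\ell=H$ this is the ROC curve, and other choices of $\ell$ give the surrogates used in training. The area under it is

$$auc[\nu_0,\nu_1]=\iint\ell(t-s)\,d\nu_1(t)\,d\nu_0(s).$$

Let $P$ and $Q$ be the laws of negative and positive instances on a space $\mathcal X$. We observe independent iid samples of sizes $n_0$ and $n_1$ from them. A sample of labeled pairs is reduced to this case by conditioning on the labels. Put

$$\varepsilon=n_0^{-1/2}+n_1^{-1/2}.$$

For $h:\mathcal X\to\mathbb R$ let $P_h,Q_h,\hat P_h,\hat Q_h$ be the images of $P,Q,\hat P,\hat Q$ under $h$. The true and empirical curves are $roc_h=roc[P_h,Q_h]$ and $\widehat{roc}_h=roc[\hat P_h,\hat Q_h]$, with areas $auc_h$ and $\widehat{auc}_h$. For a weight $W:[0,1]\to[0,1]$ the weighted area and its plug-in estimator are

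$$f_W(h)=\int W\,roc_h,\qquad \hat f_W(h)=\int W\,\widehat{roc}_h .$$

Up to the reflection $u\mapsto1-u$ of the weight, this is the functional of [15] whenever the negative law has no atoms. At an atom, our definition averages $W$ across the jump of the distribution function, while [15] evaluates $W$ at one end of the jump. The inconsistency shown in Proposition 1 of [15] comes from that evaluation and does not arise here.

### 2.1 Comparison with the AUC

We begin with two limits on what the AUC can say about the curve. The proof is in the appendix.

**Proposition 1** *Let $\ell=H$, let $P=Q$ be uniform on $[0,1]$ and let $n_0=n_1=n$.*

*(i) For $h(x)=x$ we have $\mathbb E(\widehat{auc}_h-auc_h)=0$ and $\mathbb E\|(\widehat{roc}_h-roc_h)_+\|_1\ge\frac1{12}n^{-1/2}$.*

*(ii) There is a class $\mathcal H$ with $\mathbb E\sup_h(\widehat{auc}_h-auc_h)\le n^{-1/2}$ such that for all $1\le p\le\infty$*

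$$\mathbb E\sup_h\|(\widehat{roc}_h-roc_h)_+\|_p\ge\tfrac12\,n^{-(1+1/p)/4}.$$

So a remainder of order $n^{-1/2}$ is unavoidable in (1), and no $L_p$-norm with $p>1$ can replace the area. The main result attains these limits.

**Theorem 2** *Let $P$, $Q$, $\ell$ and $\mathcal H\subseteq\mathbb R^{\mathcal X}$ be arbitrary. Let $W:[0,1]\to[0,1]$, and let $c:\mathcal H\to\mathbb R$ be nonrandom and bounded below. Define the nonnegative random variable*

$$Z=\sup_{h\in\mathcal H}\Big[\int W\max\{\widehat{roc}_h,roc_h\}-c(h)\Big]-\sup_{h\in\mathcal H}\Big[\int W\,\widehat{roc}_h-c(h)\Big].$$

*(i) If $W$ is nonincreasing, then $\mathbb EZ\le150\,\varepsilon$.*

*(ii) For every $W$ we have $\mathbb EZ\le150\,\varepsilon+35\,n_0^{-1/4}$.*

*In both cases $Z\le\mathbb EZ+\varepsilon\sqrt{2\ln(1/\delta)}$ with probability at least $1-\delta$.*

Part (i) covers the AUC, where $W\equiv1$, and the partial AUC over false positive rates in $[0,\alpha]$. We state its consequences with

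$$B_\delta=\big(150+\sqrt{2\ln(1/\delta)}\big)\,\varepsilon .$$

By (ii) they hold for arbitrary $W$ if $35n_0^{-1/4}$ is added to $B_\delta$.

**Corollary 3** *If $W$ is nonincreasing, then with probability at least $1-\delta$*

$$\sup_{h\in\mathcal H}\ \sup_{0\le V\le W}\big(\hat f_V(h)-f_V(h)\big)\le\sup_{h\in\mathcal H}\big(\hat f_W(h)-f_W(h)\big)+B_\delta.\tag{3}$$

**Remarks.**

1. The weights $V$ are arbitrary measurable functions and may be chosen after seeing the data. For $W\equiv1$ we obtain (1).

2. Replacing $h$ by $-h$ and $\ell(t)$ by $1-\ell(-t)$ turns each curve into $1-roc(1-u)$ almost everywhere. So (1) also holds for underestimation, and with probability at least $1-2\delta$
$$\sup_h|\widehat{auc}_h-auc_h|\le\sup_h\|\widehat{roc}_h-roc_h\|_1\le2\sup_h|\widehat{auc}_h-auc_h|+2B_\delta.\tag{4}$$
For each class and distribution, uniform convergence of the AUC is therefore equivalent to uniform $L_1$-convergence of the ROC curve.

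3. Any uniform bound for the AUC can be substituted in (3). For example, let $\ell$ be Lipschitz and $n=\min\{n_0,n_1\}$. Write $\widehat{auc}_h$ as an average of means over $n$ independent pairs. Symmetrization and contraction then give
$$\mathbb E\sup_h(\widehat{auc}_h-auc_h)\le2\|\ell\|_{Lip}\big(R_n(\mathcal H,P)+R_n(\mathcal H,Q)\big).$$
This yields a bound of the type in Theorem 3 of [15], without the Lipschitz constant of the weight and without the logarithm of $n$.

If $c$ is a regularizer, Theorem 2 gives a bound which can be computed from the data. Let

$$\operatorname{gap}(h)=\sup_{g\in\mathcal H}\big[\hat f_W(g)-c(g)\big]-\big[\hat f_W(h)-c(h)\big]$$

be the suboptimality of $h$ in the training objective.

**Corollary 4** *If $W$ is nonincreasing, then with probability at least $1-\delta$*

$$\forall h\in\mathcal H,\qquad\int W\,\big(roc_h-\widehat{roc}_h\big)_+\le\operatorname{gap}(h)+B_\delta .$$

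The optimism of a maximized empirical objective is classical (see [17]). The new point is that the positive part stands inside the integral. A maximizer of the empirical AUC cannot gain in one range of false positive rates while falling appreciably below its true curve in another. Its training curve gives upper confidence bounds on all of its weighted areas at once, even when uniform convergence fails for $\mathcal H$.

### 2.2 Uniform bounds without a margin

Now let $\ell=H$. The rank transform of a score function is

$$r_h(x)=\tfrac12\int H\big(h(x)-h(x')\big)\,d(P+Q)(x').$$

Define

$$\Delta=\mathbb E\sup_h(\widehat{auc}_h-auc_h),\qquad\Delta^*=\mathbb E\sup_h\sup_{0\le V\le1}\big(\hat f_V(h)-f_V(h)\big),$$

$$\Gamma=\mathbb E\sup_h(P-\hat P)r_h+\mathbb E\sup_h(\hat Q-Q)r_h .$$

Theorem 2 gives $\Delta\le\Delta^*\le\Delta+150\varepsilon$. The next result compares these errors with $\Gamma$, which involves only sample means.

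**Theorem 5** *(i) For all $P$, $Q$ and $\mathcal H$ we have $\Delta^*\le8(\Gamma+150\varepsilon)$.*

*(ii) If $P/\lambda\le Q\le\lambda P$ for some $\lambda\ge1$, then $\Gamma\le\lambda(2\Delta+150\varepsilon)$.*

*(iii) Suppose that every $h\in\mathcal H$ takes values in $[0,1]$, and that all $P_h$ and $Q_h$ have densities bounded by $D$. Then*

$$\Delta^*\le4D\big(R_{n_0}(\mathcal H,P)+R_{n_1}(\mathcal H,Q)\big)+300D\varepsilon .$$

**Remarks.**

1. If the likelihood ratio is bounded above and below, then $\Delta+\varepsilon$, $\Delta^*+\varepsilon$ and $\Gamma+\varepsilon$ have the same order for every class. The empirical AUC is a U-statistic, but its degenerate part needs no separate condition.

2. Under the assumptions of (iii), replacing $H$ by a ramp of width $\gamma$ leads to a bound of order $D\gamma+R/\gamma$, where $R$ is the Rademacher average. This is at best $\sqrt{DR}$, which is of order $n^{-1/4}$ when $R$ is of order $n^{-1/2}$. Part (iii) then gives $n^{-1/2}$.

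## 3 Proofs

We first reduce the theorems to statements about one sample, and then prove the contraction inequality on which these rest. The appendix contains the remaining details.

### 3.1 Conditioning on one of the samples

Let $\mu$ be a law on $\mathcal X$, with empirical measure $\hat\mu$ from $n$ observations. For functions $v_i:\mathcal X\to[0,1]$ write $S_i(s)=\mu\{v_i>s\}$ and $\hat S_i(s)=\hat\mu\{v_i>s\}$.

**Proposition 6** *Let $(v_i)$ be a countable family, let the real numbers $a_i$ be bounded above, and let $K$ be a monotone contraction on $[0,1]$ with $K(0)=0$. Then*

$$\mathbb E\sup_i\Big[a_i+\int K\big(\max\{\hat S_i,S_i\}\big)\Big]\le\mathbb E\sup_i\Big[a_i+\int K(\hat S_i)\Big]+e_K(n),$$

*where $e_K(n)=150n^{-1/2}$ if $K$ is convex, and $e_K(n)=150n^{-1/2}+35n^{-1/4}$ otherwise.*

**Proof.** (Theorem 2) Write $F(\nu_0,\nu_1)=\int W\,roc[\nu_0,\nu_1]$ and set

$$P'_h=\hat P_h\wedge P_h,\qquad Q'_h=\hat Q_h\vee Q_h .$$

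The curve (2) increases when $\nu_0$ decreases or $\nu_1$ increases in the order $\preceq$. Hence

$$roc[P'_h,Q'_h]\ge\max\{\widehat{roc}_h,roc_h\}.\tag{5}$$

We remove the two primes in turn.

Condition on the positive sample. The function $k_h(s)=\int\ell(t-s)\,dQ'_h(t)$ is then fixed and nonincreasing. For any $\nu$ the curve $roc[\nu,Q'_h](u)=k_h(q_\nu(1-u))$ is nondecreasing, and it exceeds a level $s$ on a final interval of length $\nu\{k_h>s\}$. With $K(x)=\int_{1-x}^1W(u)\,du$ this gives

$$F(\nu,Q'_h)=\int_0^1K\big(\nu\{k_h>s\}\big)\,ds .$$

The function $K$ is a monotone contraction, and it is convex if $W$ is nonincreasing. The set $\{k_h>s\}$ is a lower half-line, so its $P'_h$-measure is the larger of its measures under $\hat P_h$ and $P_h$. Proposition 6 with $\mu=P$ and $v_h=k_h\circ h$ yields

$$\mathbb E\sup_h\big[F(P'_h,Q'_h)-c(h)\big]\le\mathbb E\sup_h\big[F(\hat P_h,Q'_h)-c(h)\big]+e_K(n_0).$$

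Now condition on the negative sample instead. We have $F(\hat P_h,\nu)=\nu g_h=\int_0^1\nu\{g_h>s\}\,ds$, where

$$g_h(t)=\int_0^1W(u)\,\ell\big(t-q_{\hat P_h}(1-u)\big)\,du$$

is fixed and nondecreasing, with values in $[0,1]$. The sets $\{g_h>s\}$ are upper half-lines. Proposition 6 with $\mu=Q$, $v_h=g_h\circ h$ and the identity in place of $K$ yields

$$\mathbb E\sup_h\big[F(\hat P_h,Q'_h)-c(h)\big]\le\mathbb E\sup_h\big[\hat f_W(h)-c(h)\big]+150\,n_1^{-1/2}.$$

Together with (5) this proves (i) and (ii).

Changing one positive observation moves $\widehat{roc}_h$ by at most $1/n_1$ pointwise. Changing one negative observation moves it by at most $1/n_0$ in $L_1$, because $\widehat{roc}_h$ is the increasing rearrangement of $n_0$ numbers in $[0,1]$, of which only one changes. So $Z$ has bounded differences $2/n_1$ and $2/n_0$, and McDiarmid's inequality [4] gives the last claim. ∎

**Proof.** (Corollaries 3 and 4) For the first, take $c=f_W$ and note that

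$$\int W\max\{\widehat{roc}_h,roc_h\}-f_W(h)=\int W(\widehat{roc}_h-roc_h)_+=\sup_{0\le V\le W}\big(\hat f_V(h)-f_V(h)\big).$$

For the second, use $\int W\max\{\widehat{roc}_h,roc_h\}=\hat f_W(h)+\int W(roc_h-\widehat{roc}_h)_+$. ∎

Theorem 5 also needs a deterministic lemma, which is proved in the appendix.

**Lemma 7** *Let $\ell=H$, $\nu_0'\preceq\nu_0$, $\nu_1\preceq\nu_1'$ and $\rho(t)=\frac12\int H(t-s)\,d(\nu_0+\nu_1)(s)$. Then*

$$auc[\nu_0',\nu_1']-auc[\nu_0,\nu_1]\le8\big((\nu_0-\nu_0')\rho+(\nu_1'-\nu_1)\rho\big).$$

*If the four laws are supported in $[0,1]$ and $\nu_0,\nu_1$ have densities bounded by $D$, then the same holds with $\rho(t)=t$ and with $2D$ in place of $8$.*

**Proof.** (Theorem 5) (i) Let $\rho_h$ be the function of Lemma 7 for $(P_h,Q_h)$, so that $r_h=\rho_h\circ h$. By (5) and the lemma,

$$\int(\widehat{roc}_h-roc_h)_+\le8\big((P'_h-P_h)(1-\rho_h)+(Q'_h-Q_h)\rho_h\big).$$

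Proposition 6 with $K(x)=x$, $v_h=r_h$ and $a_h=-Qr_h$ gives

$$\mathbb E\sup_h(Q'_h-Q_h)\rho_h\le\mathbb E\sup_h(\hat Q-Q)r_h+150n_1^{-1/2}.$$

The other term is bounded in the same way, with $v_h=1-r_h$.

(iii) Repeat this argument with the second form of Lemma 7, so that $h$ replaces $r_h$. By symmetrization each of the two expected suprema is at most twice the corresponding Rademacher average.

(ii) Let $u_h(x)=\int H(h(x)-h(x'))\,dP(x')$. Integrating out the negative sample, Jensen's inequality gives $\Delta\ge\mathbb E\sup_h(\hat Q-Q)u_h$. If $h(x)\le h(y)$, then $Q\le\lambda P$ implies

$$0\le r_h(y)-r_h(x)\le\lambda\big(u_h(y)-u_h(x)\big).$$

So $r_h=\lambda\,\phi_h\circ u_h$ for a monotone contraction $\phi_h$ on the range of $u_h$, which we extend to $[0,1]$. Theorem 8 below gives

$$\mathbb E\sup_h(\hat Q-Q)r_h\le\lambda\big(\Delta+150n_1^{-1/2}\big).$$

The same argument applies to $1-r_h$ and $x\mapsto\int H(h(x')-h(x))\,dQ(x')$, using $P\le\lambda Q$. Add the two bounds. ∎

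### 3.2 A contraction inequality without symmetrization

**Theorem 8** *Let $I$ be countable. For $i\in I$ let $u_i:\mathcal X\to[0,1]$, let $\phi_i$ be a monotone contraction on $[0,1]$, and let the real numbers $a_i$ be bounded above. Then for every $\mu$ and $n$*

$$\mathbb E\sup_{i\in I}\big[a_i+(\hat\mu-\mu)(\phi_i\circ u_i)\big]\le\mathbb E\sup_{i\in I}\big[a_i+(\hat\mu-\mu)u_i\big]+\frac{150}{\sqrt n}.$$

The proof compares Poisson processes. Let $I$ be finite and let $\Lambda$ be a finite measure of bounded support on $\mathbb R^I$. Write $Z^\Lambda$ for the sum of the points of a Poisson process with intensity $\Lambda$, minus its mean $\int z\,d\Lambda(z)$. If $b\in\mathbb R^I$ has a unique largest coordinate $b_o$, put

$$A_\Lambda(b)=\int\max_{i\in I}\,(b_i-b_o+z_i-z_o)\,d\Lambda(z).$$

The integrand is nonnegative, as the choice $i=o$ shows, and $A_\Lambda$ is linear in $\Lambda$.

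**Lemma 9** *If $A_\Lambda(b)\le A_{\Lambda'}(b)+\theta$ for all such $b$, then for every $a\in\mathbb R^I$*

$$\mathbb E\max_i(a_i+Z_i^\Lambda)\le\mathbb E\max_i(a_i+Z_i^{\Lambda'})+\theta .$$

**Proof.** Let $\xi$ be an independent standard Gaussian vector, let $\tau>0$ and set $M(b)=\mathbb E\max_i(b_i+\tau\xi_i)$. This function is smooth, and $\partial_iM(b)$ is the probability that the $i$-th coordinate of $b+\tau\xi$ is the largest. Therefore

$$\int\big[M(b+z)-M(b)-\langle\nabla M(b),z\rangle\big]\,d\Lambda(z)=\mathbb EA_\Lambda(b+\tau\xi).$$

Let $\Lambda_t=(1-t)\Lambda+t\Lambda'$ and $Y_t=a+Z^{\Lambda_t}$. Then

$$\mathbb EM(Y_t)=e^{-\Lambda_t(\mathbb R^I)}\sum_{N\ge0}\frac1{N!}\int M\Big(a+z^{(1)}+\dots+z^{(N)}-\int z\,d\Lambda_t\Big)\,d\Lambda_t^{\otimes N}.$$

The supports and $\nabla M$ are bounded, so we may differentiate termwise:

$$\begin{aligned}\frac d{dt}\mathbb EM(Y_t)&=\mathbb E\int\big[M(Y_t+z)-M(Y_t)-\langle\nabla M(Y_t),z\rangle\big]\,d(\Lambda'-\Lambda)(z)\\&=\mathbb E\big[(A_{\Lambda'}-A_\Lambda)(Y_t+\tau\xi)\big]\ge-\theta .\end{aligned}$$

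Integrate over $t\in[0,1]$ and let $\tau\to0$. ∎

If all $\phi_i$ were equal, the lemma would apply directly. We compensate for their differences by adding independent jumps, indexed by a horizontal and a vertical scale. The use of two scales keeps the total cost free of logarithms.

**Proof.** (Theorem 8) By monotone convergence we may assume that $I$ is finite. We may also assume $\phi_i(0)=0$. Put $\psi_i(t)=t-\phi_i(t)$ on $[0,1]$, and $\psi_i(t)=\psi_i(1)$ for $t>1$. Each $\psi_i$ is a monotone contraction with values in $[0,1]$ and $\psi_i(0)=0$. For $X\sim\mu$, let $\Lambda$ be the law of $(\phi_i(u_i(X)))_{i\in I}$ and let $\Lambda'$ be the law of $(u_i(X))_{i\in I}$.

*Step 1: auxiliary jumps.* For integers $j\ge1$ and $0\le k\le j$ define the code

$$\kappa_{jk}(i)=\big(\lfloor2^j\psi_i(l2^{-k})\rfloor\big)_{l=0,\dots,2^k}.$$

Its first entry is $0$ and its increments lie in $\{0,\dots,2^{j-k}\}$. So the number of different codes is at most

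$$(2^{j-k}+1)^{2^k}\le2^{(j-k+1)2^k}.\tag{6}$$

Attach an independent uniform sign $\sigma_\kappa$ to each code $\kappa$. Let $\Lambda_{jk}$ be $2^{3+k-j}$ times the law of the vector $(2^{1-k}\sigma_{\kappa_{jk}(i)})_{i\in I}$. We claim that for every integer $J\ge1$

$$A_\Lambda\le A_{\Lambda'}+\sum_{j=1}^J\sum_{k=0}^jA_{\Lambda_{jk}}+2^{1-J}.\tag{7}$$

*Step 2: proof of (7).* Fix $b$ with unique largest coordinate $b_o$, and fix $x\in\mathcal X$. Let

$$L=\max_i\big[b_i-b_o+\phi_i(u_i(x))-\phi_o(u_o(x))\big],\qquad L'=\max_i\big[b_i-b_o+u_i(x)-u_o(x)\big].$$

Their integrals with respect to $\mu(dx)$ are $A_\Lambda(b)$ and $A_{\Lambda'}(b)$. It suffices to show that $d=L-L'$ is either less than $2^{1-J}$ or at most one of the terms $A_{\Lambda_{jk}}(b)$ with $j\le J$.

Let $i$ attain $L$, and put $\beta=b_o-b_i$, $s=u_o(x)$ and $t=u_i(x)$. Since $L\ge0$, we have $0\le\beta\le1$. Moreover

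$$L=(t-s-\beta)+\psi_o(s)-\psi_i(t),\qquad L'\ge(t-s-\beta)_+ .$$

Because $\psi_i$ is a monotone contraction, it follows that

$$d\le\psi_o(s)-\psi_i(t)-(s+\beta-t)_+\le\psi_o(s)-\psi_i(s+\beta).\tag{8}$$

In particular $d\le1$. Suppose $d\ge2^{1-J}$, and choose $j\in\{1,\dots,J\}$ with $2^{1-j}\le d<2^{2-j}$. Let $k$ be the least nonnegative integer with $2^{-k}\le\max\{\beta,2^{-j}\}$. Then

$$k\le j,\qquad\beta\le2^{1-k},\qquad2^{-k}\le\beta+2^{-j}.$$

Let $y\in[0,1]$ be the least multiple of $2^{-k}$ with $y\ge s$, so that $y\le s+\beta+2^{-j}$. If the codes $\kappa_{jk}(i)$ and $\kappa_{jk}(o)$ were equal, we would have

$$\psi_o(s)\le\psi_o(y)<\psi_i(y)+2^{-j}\le\psi_i(s+\beta)+2^{1-j},$$

which contradicts (8) and $d\ge2^{1-j}$.

So the two codes differ. With probability $1/4$ the code of $i$ gets the sign $+1$ and the code of $o$ gets the sign $-1$. Hence

$$A_{\Lambda_{jk}}(b)\ge2^{3+k-j}\cdot\tfrac14\,\big(2^{2-k}-\beta\big)\ge2^{2-j}>d .$$

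This proves (7).

*Step 3: the cost of the auxiliary jumps.* Multiply (7) by $n$ and apply Lemma 9. A sum of intensities corresponds to a sum of independent vectors, so

$$\mathbb E\max_i(na_i+Z_i^{n\Lambda})\le\mathbb E\max_i(na_i+Z_i^{n\Lambda'})+\sum_{j=1}^J\sum_{k=0}^j\mathbb E\max_iZ_i^{n\Lambda_{jk}}+n2^{1-J}.$$

Each coordinate of $Z^{n\Lambda_{jk}}$ is $2^{1-k}$ times a sum of $N$ independent signs, where $N$ is Poisson with mean $n2^{3+k-j}$. Coordinates with the same code coincide. The expected maximum of $m$ sums of $N$ independent signs is at most $\sqrt{2N\ln m}$ [4]. By (6) and Jensen's inequality,

$$\mathbb E\max_iZ_i^{n\Lambda_{jk}}\le2^{1-k}\sqrt{2n\,2^{3+k-j}(j-k+1)2^k\ln2}=8\sqrt{n\ln2}\;2^{-j/2}\sqrt{j-k+1}.$$

Put $\omega=2^{-1/2}$ and $l=j-k$. By the Cauchy–Schwarz inequality the sum of these bounds is at most

$$8\sqrt{n\ln2}\,\sum_{k\ge0}\omega^k\sum_{l\ge0}\omega^l\sqrt{l+1}\le8\sqrt{n\ln2}\,(1-\omega)^{-5/2}<144\sqrt n .$$

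We may now let $J\to\infty$.

*Step 4: fixed sample size.* Take iid $X_1,X_2,\dots\sim\mu$ and an independent Poisson variable $N$ with mean $n$. Then $Z^{n\Lambda'}$ has the law of $(\sum_{l\le N}u_i(X_l)-n\mu u_i)_{i\in I}$. Each coordinate differs from $n(\hat\mu-\mu)u_i$ by at most $|N-n|$, and $\mathbb E|N-n|\le\sqrt n$. The same holds for $Z^{n\Lambda}$ and the functions $\phi_i\circ u_i$. The total error is at most $146\sqrt n$, and division by $n$ completes the proof. ∎

### 3.3 Proof of Proposition 6

We first show that for arbitrary functions $w_i:[0,1]\to[0,1]$

$$\mathbb E\sup_i\Big[a_i+\int w_i\max\{\hat S_i,S_i\}\Big]\le\mathbb E\sup_i\Big[a_i+\int w_i\hat S_i\Big]+\frac{150}{\sqrt n}.\tag{9}$$

Let $u_i(x)=\int_0^{v_i(x)}w_i(s)\,ds$, and let $E$ range over finite unions of intervals with rational endpoints. The formula

$$\phi_{i,E}\Big(\int_0^tw_i(s)\,ds\Big)=\int_0^tw_i(s)\mathbf 1_E(s)\,ds$$

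defines a monotone contraction on $[0,\int w_i]$, which we continue as a constant. By Fubini's theorem

$$(\hat\mu-\mu)u_i=\int w_i(\hat S_i-S_i),\qquad\sup_E\,(\hat\mu-\mu)(\phi_{i,E}\circ u_i)=\int w_i(\hat S_i-S_i)_+ .$$

Theorem 8, with indices $(i,E)$ and offsets $a_i+\int w_iS_i$, gives (9).

*Convex $K$.* Let $K^*(y)=\max_{0\le x\le1}(xy-K(x))$. This function is nonnegative and Lipschitz, and $K(x)=\max_{0\le y\le1}(xy-K^*(y))$. Hence for every $S:[0,1]\to[0,1]$

$$\int K(S)=\sup_w\int\big(wS-K^*(w)\big).$$

By density in $L_1$ we may restrict $w$ to the countably many $[0,1]$-valued step functions with rational values and breakpoints. Now apply (9) with indices $(i,w)$ and offsets $a_i-\int K^*(w)$.

*General $K$.* Continue $K$ as a constant to the right of $1$, and set $K_\gamma(x)=\gamma^{-1}\int_x^{x+\gamma}K(y)\,dy$. Then $K\le K_\gamma\le K+\gamma/2$. The derivative $K_\gamma'$ has values in $[0,1]$ and Lipschitz constant at most $1/\gamma$.

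Split the sample into $m\le n$ blocks of sizes $np_1,\dots,np_m$, with every $p_b\le2/m$. Let $\hat S_i^b$ be the version of $\hat S_i$ computed from block $b$, and put

$$T_i^b=\sum_{l\le b}p_l\max\{\hat S_i^l,S_i\}+\sum_{l>b}p_l\hat S_i^l,\qquad G_b=\mathbb E\sup_i\Big[a_i+\int K_\gamma(T_i^b)\Big].$$

Then $T_i^0=\hat S_i$ and $T_i^m\ge\max\{\hat S_i,S_i\}$.

The function $U_i=T_i^{b-1}-p_b\hat S_i^b$ does not depend on block $b$. For $0\le x\le1$,

$$\big|K_\gamma(U_i+p_bx)-K_\gamma(U_i)-p_bxK_\gamma'(U_i)\big|\le p_b^2/(2\gamma).$$

Use this to linearize both $G_b$ and $G_{b-1}$. Conditionally on the other blocks, apply (9) to block $b$ with $w_i=K_\gamma'(U_i)$ and offsets $(a_i+\int K_\gamma(U_i))/p_b$. The result is

$$G_b-G_{b-1}\le p_b^2/\gamma+150\sqrt{p_b/n}.$$

After summing over $b$ and returning from $K_\gamma$ to $K$, the total error is at most

$$\frac\gamma2+\frac2{\gamma m}+150\sqrt{\frac mn}.$$

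With $\gamma=2/\sqrt m$ and $m=\lceil\sqrt n/75\rceil$ this is at most $35n^{-1/4}+150n^{-1/2}$. ∎

**Remark.** Proposition 6 also applies to ordinary empirical risk minimization. Let $L_h:\mathcal X\to[0,1]$ be any class of losses, and let $\hat h$ minimize $\hat\mu L_h+c(h)$. With $v_h=1-L_h$, $a_h=-c(h)$ and $K(x)=x$ we get

$$\mathbb E\int_0^1\big(\hat\mu\{L_{\hat h}>s\}-\mu\{L_{\hat h}>s\}\big)_+\,ds\le\frac{150}{\sqrt n}.$$

Up to this error, the distribution of the training losses is stochastically smaller than that of the test loss, whatever the class.

## 4 Conclusion

Among all weights with values in $[0,1]$, the constant weight has the largest uniform overestimation error and the largest uniform underestimation error, for every class and distribution, up to $O(n^{-1/2})$. The factor one, the order of the remainder and the $L_1$-norm are all best possible. The constant $150$ has not been optimized.

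One question remains open. When the dominating weight $W$ in (3) is not nonincreasing, we have proved the comparison only with a remainder of order $n^{-1/4}$, and we do not know if $n^{-1/2}$ holds there as well.

# Appendix

## A Proof of Proposition 1

(i) The empirical AUC is unbiased. Let $\zeta$ be the mean of the positive sample minus $1/2$. It is the conditional expectation of $\widehat{auc}_h-auc_h$ given that sample. By Jensen's inequality,

$$\mathbb E\|(\widehat{roc}_h-roc_h)_+\|_1\ge\mathbb E\zeta_+=\tfrac12\mathbb E|\zeta| .$$

We have $\mathbb E\zeta^2=1/(12n)$ and $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. Hölder's inequality gives

$$\mathbb E|\zeta|\ge(\mathbb E\zeta^2)^{3/2}(\mathbb E\zeta^4)^{-1/2}\ge\frac1{6\sqrt n}.$$

(ii) Let $\gamma=n^{-1/4}$ and $C=[1-\gamma,1)$. Let $\mathcal H$ consist of the maps which cut $C$ into finitely many equal intervals, permute these by translations, and fix all other points. They preserve the uniform law, so $roc_h(u)=u$ for all $h$.

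Only pairs with both members in $C$ can change their order. Hence

$$\widehat{auc}_h\le\widehat{auc}_{\mathrm{id}}+\hat P(C)\hat Q(C),$$

and the expected supremum of the AUC error is at most $\gamma^2=n^{-1/2}$.

Almost surely the observations are distinct, and then some $h\in\mathcal H$ ranks all positive observations in $C$ above all negative observations. For this $h$ we have $\widehat{roc}_h\ge\hat Q(C)$ everywhere, so

$$\|(\widehat{roc}_h-roc_h)_+\|_p\ge(p+1)^{-1/p}\,\hat Q(C)^{1+1/p}\ge\tfrac12\,\hat Q(C)^{1+1/p}.$$

The case $p=\infty$ is read as a limit. Since $\mathbb E\hat Q(C)=\gamma$, Jensen's inequality gives the claim. ∎

## B Proof of Lemma 7

By quantile coupling there are independent pairs $(S',S)$ and $(T,T')$, with marginals $(\nu_0',\nu_0)$ and $(\nu_1,\nu_1')$, such that $S'\le S$ and $T\le T'$. Put $\alpha=\rho(S)-\rho(S')$ and $\beta=\rho(T')-\rho(T)$. We must bound the expectation of $H(T'-S')-H(T-S)$ by $8\,\mathbb E(\alpha+\beta)$.

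This difference is at most $1$. It vanishes unless $T\le S$, $S'\le T'$, and at least one of the inequalities $S'<S$ and $T<T'$ holds. In that case $\rho(S)-\rho(T)\le\alpha+\beta$, so one of the events

$$E_1=\{T<T',\ T\le S,\ \rho(S)-\rho(T)\le2\beta\},\qquad E_0=\{S'<S,\ T\le S,\ \rho(S)-\rho(T)\le2\alpha\}$$

occurs. Indeed, $E_1$ occurs if $\beta>\alpha$, and $E_0$ occurs if $\alpha>\beta$. If $\alpha=\beta$, choose the event whose strict inequality holds.

Let $\bar\nu=(\nu_0+\nu_1)/2$. For $t<s$ we have $\bar\nu[t,s]\le2(\rho(s)-\rho(t))$. Condition on $(T,T')$ with $T<T'$. The set $\{s\ge T:\rho(s)-\rho(T)\le2\beta\}$ is an interval containing $T'$. It is thus an increasing union of intervals $[T,s]$ with $s>T$, each of $\bar\nu$-measure at most $4\beta$. Since $\nu_0\le2\bar\nu$, we obtain $\Pr(E_1)\le8\,\mathbb E\beta$. In the same way $\Pr(E_0)\le8\,\mathbb E\alpha$.

In the case of bounded densities take $\rho(t)=t$. The interval then has length $2\beta$, so $\Pr(E_1)\le2D\,\mathbb E\beta$, and likewise $\Pr(E_0)\le2D\,\mathbb E\alpha$. ∎
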